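# Metric Properties of Transport-based Measures for Soft Clusterings: A Counterexample and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campagner, Ciucci and Denœux extend a normalized metric on hard clusterings to a family $d_\alpha^E$, $\alpha\in[0,1]$, of measures on evidential clusterings. Their main theorem states that $d_\alpha^E$ is a metric for $\alpha\ge 1/2$ and, for $\rho\ge1$, a $\rho$-relaxed metric for $\alpha\ge 1/(2\rho)$. We show that both statements are false: with four objects and either the Rand or the partition distance, the triangle inequality fails for every $\alpha<1$. We then give a short proof that, for $\alpha>0$, the relaxed triangle inequality holds with constant $(1+\alpha)/(2\alpha)$, the best constant valid for all base metrics. Finally, we give a modified measure for which the original statements hold in full. It agrees with $d_\alpha^E$ at $\alpha=0$ and $\alpha=1$, and whenever one argument is a hard or fuzzy clustering. Throughout, mass functions are normalized, and clusterings inducing the same distribution over sets of partitions are identified.

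*Key words:* Soft clustering, Hausdorff distance, Optimal transport, Relaxed triangle inequality

## 1. Introduction

A soft clustering can be read as partial knowledge of an unknown partition. Campagner, Ciucci and Denœux [3] use this reading to extend any normalized metric on partitions to rough, fuzzy, possibilistic and evidential clusterings. They first compare two sets of partitions by mixing their Hausdorff distance, with weight $\alpha$, and their minimum distance, with weight $1-\alpha$. They then use this mixture as the cost of a transport problem, whose value is the *transport-based measure* $d_\alpha^E$.

The main theorem of [3], Theorem 3.2, describes the metric properties of this measure. It cannot be proved as stated, since two of its three assertions are false. In this article, we refute these two assertions and prove two replacements, one keeping the definition and the other keeping the conclusions. Under the conventions of Section 2.2, the results are as follows.

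- For $\alpha>0$, the original measure is a $\rho$-relaxed metric whenever $\rho\ge(1+\alpha)/(2\alpha)$. No smaller constant works for all base metrics (Theorem 3.1).
- If the cost at $\alpha=1/2$ is replaced by the mean of the two directed Hausdorff distances, and the other costs are interpolated linearly, all three assertions hold with their original thresholds (Theorem 4.1). This change does not affect comparisons with a hard or fuzzy clustering (Proposition 4.1).

Both results come from a single inequality for the distance from a point to a set. The proofs are elementary and use no result from [3] or elsewhere. Section 2 fixes the notation and discusses earlier work, Section 3 treats the original measure, and Section 4 the modified one.

## 2. Background and Related Work

### 2.1. Metric Spaces

We consider the following properties of a nonnegative function $c$ of two arguments, where $\rho\ge1$:

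- **(M1)** $c(u,u)=0$;
- **(M2)** $c(u,v)>0$ if $u\ne v$;
- **(M3)** $c(u,v)=c(v,u)$;
- **(M4$_\rho$)** $c(u,w)\le\rho\,\big(c(u,v)+c(v,w)\big)$.

A function with all four properties is a *$\rho$-relaxed metric*, and a *metric* when $\rho=1$. It is *normalized* if its maximum is 1. Following [3], $1-c$ is a *consistency* if $c$ is normalized and satisfies (M1) and (M3).

Let $(\Pi,d)$ be a finite metric space and $\mathcal K$ the family of its nonempty subsets. For $A,B\in\mathcal K$, write $d(a,B)=\min_{b\in B}d(a,b)$, and let $e(A,B)=\max_{a\in A}d(a,B)$ be the directed Hausdorff distance. We use three symmetric functions on $\mathcal K$:

$$
g(A,B)=\min_{a\in A}d(a,B),\qquad
p(A,B)=\frac{e(A,B)+e(B,A)}2,\qquad
h(A,B)=\max\{e(A,B),e(B,A)\}.
$$

Thus $g$ is the minimum distance, $h$ is the Hausdorff distance, and $g\le p\le h$.

Given a cost $c$ on $\mathcal K$ and two probability distributions $\mu,\nu$ on $\mathcal K$, put

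$$
W_c(\mu,\nu)=\min_\sigma\sum_{A,B\in\mathcal K}\sigma(A,B)\,c(A,B),
$$

where $\sigma$ ranges over the *couplings* of $\mu$ and $\nu$, i.e., the distributions on $\mathcal K^2$ with these marginals. The minimum exists by compactness.

### 2.2. Clustering

Let $X=\{x_1,\dots,x_n\}$ be the objects and $\Omega=\{1,\dots,k\}$ the cluster labels. A *hard clustering* is a map $X\to\Omega$, written as a tuple and taken up to relabeling. From now on, $\Pi$ is the set of hard clusterings and $d$ is a normalized metric on it. Two standard choices are the *Rand distance* [10], which is the fraction of pairs of objects grouped together by exactly one of the two clusterings, and the *partition distance* [5], which is the least number of objects to be moved to turn one clustering into the other, divided by $n-1$.

A *rough clustering* $R$ gives each object a nonempty set $R(x)\subseteq\Omega$. Choosing one label in each $R(x)$, in all possible ways, yields a set $C(R)\in\mathcal K$ of hard clusterings.

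An *evidential clustering* $M$ gives each object a probability distribution $m_x$ on the nonempty subsets of $\Omega$. It is *fuzzy* if every $m_x$ is supported on singletons; in particular, hard clusterings are fuzzy. Drawing the sets $R(x)$ independently gives the *law* of $M$:

$$
\mu_M(A)=\sum_{R:\,C(R)=A}\ \prod_{x\in X}m_x(R(x)),\qquad A\in\mathcal K .
$$

We identify evidential clusterings with the same law. The law of a rough clustering is a point mass, and the law of a fuzzy clustering is supported on singletons.

**Remark.** This identification is needed for (M2), since the measures below depend only on the laws. The assumption $m_x(\emptyset)=0$ is needed for the distances between sets in [3] to be defined. To drop it, one can add to $\Pi$ a point $*$ at distance 1 from all others, and set $C(R)=\{*\}$ when some $R(x)$ is empty. The proofs are unchanged.

### 2.3. Transport-based Measures

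For $\alpha\in[0,1]$, the measures of [3] are

$$
d_\alpha^R=(1-\alpha)\,g+\alpha\,h,\qquad
d_\alpha^E(M_1,M_2)=W_{d_\alpha^R}(\mu_{M_1},\mu_{M_2}). \tag{1}
$$

In [3], mass is transported between the labeled rough clusterings themselves. This gives the same minimum. Indeed, such a coupling projects to a coupling of the laws with the same cost. Conversely, a coupling $\sigma$ of the laws lifts by dividing $\sigma(A,B)$ among the pairs $(R,R')$ with $C(R)=A$ and $C(R')=B$, in proportion to the products of their probabilities.

Theorem 3.2 of [3] makes three assertions:

- **(A)** if $\alpha\ge1/2$, then $d_\alpha^E$ is a metric;
- **(B)** if $\rho\ge1$ and $\alpha\ge1/(2\rho)$, then $d_\alpha^E$ is a $\rho$-relaxed metric;
- **(C)** $1-d_0^E$ is a consistency.

There, (A) and (B) are deduced from the same assertions for rough clusterings [3, Theorem 3.1], whose triangle inequalities are referred to Example 2.2 and Lemma 2.3 of Xia [12]. The example concerns $\lambda d+\mu d^\beta$ for a single metric $d$, and the lemma iterates a relaxed triangle inequality that is already assumed. Neither gives such an inequality for (1). Campagner, Ciucci and Denœux also study distribution-valued comparison measures in [2, 4]. We know of no earlier counterexample to (A) or (B).

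The tools used below are classical. The metric $2p$ goes back to Pompeiu [9], and the Lipschitz dependence of $g$ on $h$ is standard (see, e.g., [1]). Lemma 3.2 is the usual gluing argument [11, Chapter 7]. Inequalities of the one-sided form (4) define the strong $b$-metrics of Kirk and Shahzad [8]. Section 4 obtains a relaxed triangle inequality by bounding a function between two multiples of a metric, as do Fagin, Kumar and Sivakumar [7]. The same device, with the same threshold $1/2$, appears for the Kendall distance between partial rankings in [6].

## 3. Metric Properties of the Transport-based Measure

### 3.1. A Counterexample

**Example 3.1.** Let $n=k=4$ and consider the hard clusterings

$$
P=(1,1,3,4),\qquad Q=(1,2,3,4),\qquad S=(1,2,3,3).
$$

The only pair of objects on which $P$ and $Q$ disagree is $\{x_1,x_2\}$. For $Q$ and $S$ it is $\{x_3,x_4\}$, while $P$ and $S$ disagree on exactly these two pairs. Hence

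$$
d(P,Q)=d(Q,S)=\delta,\qquad d(P,S)=2\delta,
$$

with $\delta=1/6$ for the Rand distance. The same holds for the partition distance with $\delta=1/3$, since it is necessary and sufficient to move one object from each of these disjoint pairs on which the clusterings disagree.

Now take the rough clusterings

$$
R_1=(1,1,3,4),\qquad R_2=(1,\{1,2\},3,4),\qquad R_3=(1,2,3,\{3,4\}).
$$

Then $C(R_1)=\{P\}$, $C(R_2)=\{P,Q\}$ and $C(R_3)=\{Q,S\}$. Their laws are point masses, so $d_\alpha^E$ equals the cost $d_\alpha^R$ between these sets. Table 1 lists the values.

*Table 1: Distances in Example 3.1.*

| Pair | $g$ | $h$ | $d_\alpha^E$ |
|---|---|---|---|
| $R_1,R_2$ | $0$ | $\delta$ | $\alpha\delta$ |
| $R_2,R_3$ | $0$ | $\delta$ | $\alpha\delta$ |
| $R_1,R_3$ | $\delta$ | $2\delta$ | $(1+\alpha)\delta$ |

Consequently, (M4$_\rho$) requires

$$
1+\alpha\le 2\rho\alpha. \tag{2}
$$

For $\rho=1$, this fails whenever $\alpha<1$. For instance, with the Rand distance and $\alpha=1/2$, the triangle inequality would read $\frac14\le\frac1{12}+\frac1{12}$. Moreover, (2) fails at $\alpha=1/(2\rho)$ for every $\rho\ge1$. Thus (A) and (B) are false, already for rough clusterings.

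### 3.2. The Optimal Constant

We now show that the necessary condition (2) is sufficient for every base metric.

*Comparison between rough clusterings.* We begin with sets of hard clusterings.

**Lemma 3.1.** *The functions $h$ and $p$ are metrics on $\mathcal K$, and $g(A,D)\le g(A,B)+h(B,D)$ for all $A,B,D\in\mathcal K$.*

*Proof.* Given $a\in A$, let $b$ be a point of $B$ nearest to $a$. Then

$$
d(a,D)\le d(a,b)+d(b,D)\le d(a,B)+e(B,D). \tag{3}
$$

Minimizing over $a$ gives the inequality for $g$, because $e\le h$. Maximizing over $a$ gives $e(A,D)\le e(A,B)+e(B,D)$. Combining this with the same inequality for $(D,B,A)$, by a maximum or by a mean, gives the triangle inequality for $h$ or $p$. Finally, $e(A,B)=0$ exactly when $A\subseteq B$, which gives (M1) and (M2). □

**Proposition 3.1.** *For $0<\alpha\le1$, $d_\alpha^R$ is a $\frac{1+\alpha}{2\alpha}$-relaxed metric on $\mathcal K$.*

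*Proof.* Properties (M1) and (M3) are immediate, and (M2) follows from $d_\alpha^R\ge\alpha h$. By Lemma 3.1, replacing $B$ with $D$ increases each of $g(A,B)$ and $h(A,B)$ by at most $h(B,D)$. The same is then true of their convex combination, so

$$
d_\alpha^R(A,D)\le d_\alpha^R(A,B)+h(B,D)\le d_\alpha^R(A,B)+\tfrac1\alpha\,d_\alpha^R(B,D). \tag{4}
$$

Exchange $A$ and $D$, and average the two inequalities. □

*Extension to general soft clusterings.* Transport preserves each of the properties we need.

**Lemma 3.2.** *If a nonnegative cost $c$ on $\mathcal K$ satisfies any one of (M1), (M2), (M3), (M4$_\rho$), then $W_c$ satisfies the same property.*

*Proof.* For (M1), use the diagonal coupling, and for (M3), transpose the couplings. If $c$ satisfies (M2), a coupling of cost zero is supported on the diagonal, so its marginals are equal.

For (M4$_\rho$), let $\sigma$ and $\tau$ be optimal couplings of $(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$. Put

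$$
\gamma(A,B,D)=\frac{\sigma(A,B)\,\tau(B,D)}{\mu_2(B)},
$$

with value 0 when $\mu_2(B)=0$. Summing over $D$ gives $\sigma$, and summing over $A$ gives $\tau$. Hence summing over $B$ gives a coupling of $(\mu_1,\mu_3)$, and

$$
W_c(\mu_1,\mu_3)\le\sum_{A,B,D}\gamma(A,B,D)\,c(A,D)\le\rho\,\big(W_c(\mu_1,\mu_2)+W_c(\mu_2,\mu_3)\big). \qquad\square
$$

**Theorem 3.1.** *Let $d$ be a normalized metric on hard clusterings, $\alpha\in[0,1]$ and $\rho\ge1$. Under the conventions of Section 2.2:*

- *if $\alpha\ge1/(2\rho-1)$, then $d_\alpha^E$ is a $\rho$-relaxed metric; in particular, $d_1^E$ is a metric;*
- *if $\alpha<1/(2\rho-1)$, $n=k=4$, and $d$ is the Rand or the partition distance, then $d_\alpha^E$ is not a $\rho$-relaxed metric;*
- *$1-d_0^E$ is a consistency.*

*Proof.* The condition $\alpha\ge1/(2\rho-1)$ is (2). Thus the first statement follows from Proposition 3.1 and Lemma 3.2, and the second from Example 3.1. For the third, $g$ satisfies (M1) and (M3), hence so does $d_0^E$. This function takes values in $[0,1]$ and equals $d$ on hard clusterings, so it is normalized. □

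## 4. A Corrected Measure

The cost $d_\alpha^R$ moves linearly from $g$ to $h$, and its midpoint $(g+h)/2$ need not be a metric. We keep both endpoints and pass through the metric $p$ instead.

**Definition 4.1.** *For $\alpha\in[0,1]$, let*

$$
\tilde d_\alpha^R=
\begin{cases}
(1-2\alpha)\,g+2\alpha\,p, & \alpha\le 1/2,\\[2pt]
(2-2\alpha)\,p+(2\alpha-1)\,h, & \alpha\ge 1/2,
\end{cases}
\qquad
\tilde d_\alpha^E(M_1,M_2)=W_{\tilde d_\alpha^R}(\mu_{M_1},\mu_{M_2}).
$$

This measure satisfies (A), (B) and (C) as originally stated.

**Theorem 4.1.** *Let $d$ be a normalized metric on hard clusterings and $\alpha\in[0,1]$. Under the conventions of Section 2.2:*

- *if $\alpha\ge1/2$, then $\tilde d_\alpha^E$ is a metric;*
- *if $\rho\ge1$ and $\alpha\ge1/(2\rho)$, then $\tilde d_\alpha^E$ is a $\rho$-relaxed metric;*
- *$1-\tilde d_0^E$ is a consistency.*

*Proof.* By Lemma 3.2, it suffices to prove the first two statements for $\tilde d_\alpha^R$, which clearly satisfies (M1) and (M3). If $\alpha\ge1/2$, it is a convex combination of the metrics $p$ and $h$. It is therefore a metric, and so a $\rho$-relaxed metric for every $\rho\ge1$.

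If $0<\alpha<1/2$, then $0\le g\le p$ gives $2\alpha p\le\tilde d_\alpha^R\le p$. This implies (M2), and also

$$
\tilde d_\alpha^R(A,D)\le p(A,B)+p(B,D)\le\frac1{2\alpha}\big(\tilde d_\alpha^R(A,B)+\tilde d_\alpha^R(B,D)\big).
$$

The last statement is part of Theorem 3.1, since $\tilde d_0^E=d_0^E$. □

The correction changes neither the interval $[d_0^E,d_1^E]$ nor any evaluation against a hard ground truth.

**Proposition 4.1.** *We have $d_\alpha^E(M_1,M_2)\le\tilde d_\alpha^E(M_1,M_2)$, with equality if $\alpha\in\{0,1\}$ or if one of $M_1,M_2$ is fuzzy.*

*Proof.* Let $\ell(A,B)=\min\{e(A,B),e(B,A)\}$, so that $\ell\ge g$ and $2p=\ell+h$. Substitution in Definition 4.1 gives

$$
\tilde d_\alpha^R-d_\alpha^R=\min\{\alpha,1-\alpha\}\,(\ell-g)\ge0. \tag{5}
$$

This proves the inequality and the case $\alpha\in\{0,1\}$. If $A$ is a singleton, then $e(A,B)=g(A,B)$, so $\ell(A,B)=g(A,B)$. Hence, when one of the clusterings is fuzzy, the two costs agree on the support of every coupling. □

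As a consequence, the inequalities claimed in [3] do hold for the original measure on some triples.

**Corollary 4.1.** *Let $\rho\ge1$ and $1/(2\rho)\le\alpha\le1$. If $M_2$ is fuzzy, or if both $M_1$ and $M_3$ are fuzzy, then*

$$
d_\alpha^E(M_1,M_3)\le\rho\,\big(d_\alpha^E(M_1,M_2)+d_\alpha^E(M_2,M_3)\big).
$$

*Proof.* Theorem 4.1 gives this inequality for $\tilde d_\alpha^E$. By Proposition 4.1, passing to $d_\alpha^E$ leaves the right side unchanged and does not increase the left side. □

One fuzzy endpoint is not enough, since $R_1$ is hard in Example 3.1.

**Example 4.1.** Consider Example 3.1 with $\alpha\ge1/2$. Any metric that retains the two distances from the hard clustering $R_1$ must place $R_2$ and $R_3$ at distance at least $(1+\alpha)\delta-\alpha\delta=\delta$. For this pair $p=h=\delta$, so $\tilde d_\alpha^E(R_2,R_3)=\delta$. Here the correction is the smallest possible.

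**Remark.** Two nonempty subsets of a two-point space are either nested or both singletons. In both cases $\ell=g$, so $d_\alpha^R=\tilde d_\alpha^R$ by (5). The cost on nonempty subsets of a two-element frame, used for the approximations in [3, Sections 4.2 and 4.3], therefore does satisfy the inequalities in (A) and (B).

## 5. Conclusion

Assertions (A) and (B) of [3, Theorem 3.2] are false, while (C) is true. Table 2 summarizes what holds in their place. If a metric is needed for an ambiguity weight $1/2\le\alpha<1$, one can use $\tilde d_\alpha^E$, which gives the same values as $d_\alpha^E$ against any hard or fuzzy reference.

*Table 2: Properties valid for every normalized base metric, under the conventions of Section 2.2.*

| Measure | Section | Metric for | $\rho$-relaxed metric ($\rho\ge1$) for | At $\alpha=0$ |
|---|---|---|---|---|
| $d_\alpha^E$ | 3 | $\alpha=1$ | $\alpha\ge1/(2\rho-1)$ (optimal) | $1-d_0^E$ is a consistency |
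| $\tilde d_\alpha^E$ | 4 | $\alpha\ge1/2$ | $\alpha\ge1/(2\rho)$ | $1-\tilde d_0^E$ is a consistency |

## References

[1] Akofor, E., 2020. Metric geometry of finite subset spaces. arXiv:2004.09419.

[2] Campagner, A., Ciucci, D., Denœux, T., 2022. A distributional approach for soft clustering comparison and evaluation, in: BELIEF 2022, Springer, pp. 3–12. arXiv:2206.09827.

[3] Campagner, A., Ciucci, D., Denœux, T., 2023. A general framework for evaluating and comparing soft clusterings. Information Sciences 623, 70–93. Numbering follows the authors' manuscript.

[4] Campagner, A., Ciucci, D., Denœux, T., 2023. A distributional framework for evaluation, comparison and uncertainty quantification in soft clustering. International Journal of Approximate Reasoning 162.

[5] Day, W.H., 1981. The complexity of computing metric distances between partitions. Mathematical Social Sciences 1, 269–287.

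[6] Fagin, R., Kumar, R., Mahdian, M., Sivakumar, D., Vee, E., 2006. Comparing partial rankings. SIAM Journal on Discrete Mathematics 20, 628–648.

[7] Fagin, R., Kumar, R., Sivakumar, D., 2003. Comparing top $k$ lists. SIAM Journal on Discrete Mathematics 17, 134–160.

[8] Kirk, W., Shahzad, N., 2014. Fixed Point Theory in Distance Spaces. Springer.

[9] Pompeiu, D., 1905. Sur la continuité des fonctions de variables complexes. Annales de la Faculté des Sciences de Toulouse (2) 7, 265–315.

[10] Rand, W.M., 1971. Objective criteria for the evaluation of clustering methods. Journal of the American Statistical Association 66, 846–850.

[11] Villani, C., 2003. Topics in Optimal Transportation. American Mathematical Society.

[12] Xia, Q., 2009. The geodesic problem in quasimetric spaces. Journal of Geometric Analysis 19, 452–479. Numbering follows arXiv:0807.3377.
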